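\documentclass[letterpaper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\SML}{\mathrm{SML}}
\newcommand{\SMNO}{\mathrm{SMNO}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\range}{range}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Convergence Rate of\\ Setwise Gauss-Southwell Coordinate Descent}
\author{Claude}
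\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In setwise coordinate descent, a randomly activated node of a network updates the dual variable of one of its edges. Costantini, Liakopoulos, Mertikopoulos and Spyropoulos showed that choosing this edge by the Gauss-Southwell rule gives a linear rate, which exceeds that of uniform choice by a factor of up to the maximum degree. Their proof estimates a dual norm that is awkward to compute, because the edge sets of neighboring nodes overlap, and it does so through an auxiliary norm built on disjoint sets. We give a short, self-contained proof in which no dual norm is evaluated and no auxiliary norm is needed. The overlap enters only through the fact that each edge is counted twice. The proof works in every dimension and improves the lower bound of the theorem by a factor of two, after which both bounds are optimal. It also covers the Lipschitz variants of the method and arbitrary patterns of overlap.
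\end{abstract}

\section{Introduction} \label{sec:introduction}

When data are spread over a network, the agents that hold them often have to fit a common model by exchanging messages with their neighbors. The standard formulation of this task is
\begin{equation} \label{eq:primal}
    \underset{\theta_1,\ldots,\theta_n \in \Rbb^d}{\text{minimize}} \quad \sum_{i=1}^n f_i(\theta_i)
    \qquad \text{subject to} \quad \theta_i=\theta_j \ \text{ for every edge } (i,j),
\end{equation}
where the network is a connected graph with $n\ge2$ nodes and $E$ edges, and $f_i$ is the private cost of node $i$.

The dual of \eqref{eq:primal} asks to minimize an $L$-smooth function $F$ with one variable per edge, and so it lends itself to asynchronous coordinate descent (CD). In the \emph{setwise CD} algorithms of Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{costantini2025}, a random node wakes up and takes a gradient step on one of its own edges. It may draw that edge uniformly (SU-CD), or follow the Gauss-Southwell (GS) rule and take the edge with the largest partial gradient (SGS-CD). Their main result \cite[Theorem 2]{costantini2025} is that each iteration of SGS-CD multiplies the expected dual suboptimality by at most $1-\sigma_\SM/(Ln)$, where
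\begin{equation} \label{eq:original}
    \frac{\sigma_A}{N_{\max}} \le \sigma_\SM \le 2\sigma_A .
\end{equation}
Here $N_{\max}$ is the maximum degree. The constants $\sigma_A$ and $\sigma_\SM$ measure the strong convexity of $F$ in the Euclidean norm and in the dual of the so-called Set-Max norm, respectively.

Most of the proof in \cite{costantini2025} is spent on this dual norm. Each edge is assigned to one of its endpoints, and an auxiliary norm is defined by two coupled maximizations, one of them over all such assignments. The auxiliary norm is compared with the dual Set-Max norm and then evaluated. Finally, \eqref{eq:original} is assembled from two pairs of inequalities involving a third constant $\sigma_\SMNO$. This leads to the question: \emph{does the overlap have to be removed at all?}

We show that it does not. Strong convexity in a dual norm can be written as an inequality that mentions only the original norm. It is therefore enough to compare the Set-Max norm itself with the Euclidean norm, and this takes one line, since a maximum of nonnegative numbers lies between their average and their sum.

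This note makes the following contributions:
\begin{itemize}
    \item We prove the main theorem of \cite{costantini2025} directly from the assumptions on the $f_i$, for every $d\ge1$. The complete argument consists of Lemmas \ref{lem:dual} and \ref{lem:constants} and the proof of Theorem \ref{thm:SGS}.
    \item We obtain the lower bound $2\sigma_A/N_{\max}$ in \eqref{eq:original}, and we show that neither it nor the upper bound can be improved, for any value of $N_{\max}$.
    \item We derive the other three rate theorems of \cite{costantini2025} from the same two lemmas, and we remove the requirement that each coordinate lie in exactly two sets.
\end{itemize}

\section{Related work} \label{sec:related}

The only proofs of the theorem that we know are those of its authors, and they use the auxiliary norm. The conference version \cite{costantini2022} states the rate as $2\sigma_\SMNO/(Ln)$ with $\sigma_A/N_{\max}\le\sigma_\SMNO\le\sigma_A$, so the interval that we prove already appears there. It is reached through the identity $\sigma_\SM=2\sigma_\SMNO$, of which the argument given supports only the inequality ``$\le$''. The journal version \cite{costantini2025} uses $\sigma_\SMNO\le\sigma_\SM\le2\sigma_\SMNO$ instead, and this is where the factor of two is lost. It then argues separately, by comparing single steps, that SGS-CD is no slower than SU-CD.

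The framework of our proof, like that of \cite{costantini2025}, is due to Nutini et al.\ \cite{nutini2015}. They analyzed the ordinary GS rule by measuring strong convexity in the $\ell_1$ norm, and they turned inequalities between norms into inequalities between constants. Lemma \ref{lem:constants} is their argument written for a general norm. Its part (b) is a Polyak-{\L}ojasiewicz inequality, whose use for functions that are not strongly convex is developed in \cite{karimi2016}. Lemma \ref{lem:dual} is also known: it is the classical duality between smoothness and strong convexity, applied to \eqref{eq:primal} as in \cite{hendrikx2019,uribe2021}. We include proofs of both lemmas.

Comparing the maximum over a neighborhood with the average is not new either. \"Ustebay et al.\ \cite{ustebay2010} did so for greedy gossip, which applies the same neighbor choice to average consensus. Their Theorems 2 and 4 place its gain over randomized gossip between $1$ and the maximum degree, for that problem. Lu and Mazumder \cite{lu2020} studied greedy selection within random groups of coordinates, using explicit dual norms for disjoint groups. What we add is the observation that the elementary comparison in \cite{ustebay2010}, placed in the framework of \cite{nutini2015}, proves the whole theorem of \cite{costantini2025}.

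\section{Dual formulation} \label{sec:dual}

We write $|\cdot|$ for the Euclidean norm of $\Rbb^d$. A vector $x\in\Rbb^{Ed}$ has one block $x_\ell\in\Rbb^d$ for each edge $\ell$, and $\norm{x}_2^2=\sum_\ell|x_\ell|^2$.

\begin{assumption} \label{ass:f}
Each $f_i$ is differentiable, and there are constants $0<\mu_i\le M_i$ such that
\[
    \frac{\mu_i}{2}|h|^2 \le f_i(\theta+h)-f_i(\theta)-\ip{\nabla f_i(\theta)}{h} \le \frac{M_i}{2}|h|^2
    \qquad \text{for all } \theta,h\in\Rbb^d .
\]
\end{assumption}

Orient the edges arbitrarily, let $A\in\Rbb^{n\times E}$ be the signed incidence matrix, and put $\Lambda=A\otimes I_d$. The constraints of \eqref{eq:primal} read $\Lambda^T\theta=0$, and the Lagrange dual problem is to minimize
\[
    F(\lambda)=\sum_{i=1}^n f_i^*\big((\Lambda\lambda)_i\big) \quad\text{over } \lambda\in\Rbb^{Ed},
    \qquad\text{where}\quad f_i^*(y)=\sup_{\theta\in\Rbb^d}\big\{\ip{y}{\theta}-f_i(\theta)\big\}.
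\]
The function $F$ is constant along $\ker\Lambda$, so its curvature is measured on $\Rcal=\range(\Lambda^T)=(\ker\Lambda)^\perp$. Let $\gamma_{\max}$ and $\gamma_{\min}^+$ be the largest and the smallest positive eigenvalue of $\Lambda^T\Lambda$.\footnote{In \cite{costantini2025} these are described as eigenvalues of $\Lambda^+\Lambda$. That matrix is a projector, and we read it as a misprint for $\Lambda^T\Lambda$.} We set
\[
    L=\frac{\gamma_{\max}}{\min_i\mu_i},\qquad
    \sigma_0=\frac{\gamma_{\min}^+}{\max_i M_i},\qquad
    D(\lambda,z)=F(\lambda+z)-F(\lambda)-\ip{\nabla F(\lambda)}{z},
\]
and we write $F_{\min}=\inf F$.

\begin{lemma} \label{lem:dual}
$F$ is differentiable, and for every $\lambda\in\Rbb^{Ed}$:
\begin{itemize}
    \item[(a)] $2D(\lambda,z)\le L\norm{z}_2^2$ for all $z\in\Rbb^{Ed}$;
    \item[(b)] $2D(\lambda,z)\ge\sigma_0\norm{z}_2^2$ for all $z\in\Rcal$;
    \item[(c)] $F(\lambda+z)=F_{\min}$ for some $z\in\Rcal$.
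\end{itemize}
\end{lemma}

\begin{proof}
By strong convexity, the supremum defining $f_i^*(y)$ is attained at a point $\theta$, and $\nabla f_i(\theta)=y$. For every $v\in\Rbb^d$,
\[
    f_i^*(y+v)-f_i^*(y)-\ip{\theta}{v}
    =\sup_h\Big\{\ip{v}{h}-\big[f_i(\theta+h)-f_i(\theta)-\ip{y}{h}\big]\Big\}.
\]
Assumption \ref{ass:f} bounds the bracket, so the right side lies between $|v|^2/(2M_i)$ and $|v|^2/(2\mu_i)$. In particular, $f_i^*$ is differentiable at $y$ with gradient $\theta$. Taking $y=(\Lambda\lambda)_i$ and $v=(\Lambda z)_i$ and summing over $i$, we get
\begin{equation} \label{eq:D}
    \sum_{i=1}^n\frac{|(\Lambda z)_i|^2}{M_i}\le 2D(\lambda,z)\le\sum_{i=1}^n\frac{|(\Lambda z)_i|^2}{\mu_i},
\end{equation}
which gives (a) and (b). By (b), the continuous function $z\mapsto F(\lambda+z)$ is coercive on $\Rcal$ and has a minimizer there. Since $F$ is constant along $\Rcal^\perp$, this proves (c).
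\end{proof}

We next define the constants that appear in the rates.

\begin{definition}[\textit{\textbf{Constant of a norm}}] \label{def:sigma}
Let $\norm{\cdot}$ be a norm on $\Rbb^{Ed}$, with dual norm $\norm{z}^*=\sup_{x\ne0}|\ip{x}{z}|/\norm{x}$. The \emph{constant of} $\norm{\cdot}$ is the strong convexity constant of $F$ along $\Rcal$ in the dual norm, that is, the largest $\sigma$ such that $2D(\lambda,z)\ge\sigma(\norm{z}^*)^2$ for all $\lambda$ and all $z\in\Rcal$. Equivalently, it is the largest $\sigma$ such that
\begin{equation} \label{eq:sigma}
    \sigma\,\ip{x}{z}^2\le 2D(\lambda,z)\,\norm{x}^2
    \qquad\text{for all } \lambda,x\in\Rbb^{Ed} \text{ and } z\in\Rcal .
\end{equation}
\end{definition}

This constant is finite because $\Rcal\ne\{0\}$, and positive by Lemma \ref{lem:dual}(b) and the equivalence of norms. We call $\sigma_A$ the constant of $\norm{\cdot}_2$. As this norm is its own dual, $\sigma_A\ge\sigma_0$. From here on we only use the form \eqref{eq:sigma}, in which no dual norm appears.

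\begin{lemma} \label{lem:constants}
Let $\norm{\cdot}$ and $\norm{\cdot}_\circ$ be norms with constants $\sigma$ and $\sigma_\circ$, and let $c>0$.
\begin{itemize}
    \item[(a)] If $\norm{x}^2\le c\norm{x}_\circ^2$ for all $x$, then $\sigma\le c\,\sigma_\circ$.
    \item[(b)] $\norm{\nabla F(\lambda)}^2\ge2\sigma\,[F(\lambda)-F_{\min}]$ for all $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The number $\sigma/c$ satisfies \eqref{eq:sigma} for $\norm{\cdot}_\circ$.

(b) Take $z$ from Lemma \ref{lem:dual}(c), and write $g=\nabla F(\lambda)$ and $D=D(\lambda,z)\ge0$. By \eqref{eq:sigma} with $x=g$, followed by $ab\le(a^2+b^2)/2$,
\[
    F(\lambda)-F_{\min}=-\ip{g}{z}-D\le\sqrt{2D}\cdot\frac{\norm{g}}{\sqrt\sigma}-D\le\frac{\norm{g}^2}{2\sigma}. \qedhere
\]
\end{proof}

\section{Setwise Coordinate Descent Algorithms} \label{sec:algorithms}

Let $\Scal_i$ be the set of edges at node $i$, and let $N_i$ be its size, so that $N_{\max}=\max_iN_i$. Every edge has two endpoints, hence
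\begin{equation} \label{eq:twice}
    \sum_{i=1}^n\sum_{\ell\in\Scal_i}|x_\ell|^2=2\norm{x}_2^2 .
\end{equation}

At iteration $k$ of a setwise CD algorithm, a node $i$ is drawn uniformly and independently of the past, and it selects an edge $\ell\in\Scal_i$. The next iterate has $\lambda_\ell^{k+1}=\lambda_\ell^k-\frac1L\nabla_\ell F(\lambda^k)$ and agrees with $\lambda^k$ in all other blocks. Lemma \ref{lem:dual}(a) with $z=\lambda^{k+1}-\lambda^k$ gives
\begin{equation} \label{eq:descent}
    F(\lambda^k)-F(\lambda^{k+1})\ge\frac{1}{2L}\,|\nabla_\ell F(\lambda^k)|^2 .
\end{equation}
We say that an algorithm \emph{has rate} $\rho$ if, for every $k$,
\[
    \Ebb\big[F(\lambda^{k+1})\mid\lambda^k\big]-F_{\min}\le(1-\rho)\,\big[F(\lambda^k)-F_{\min}\big].
\]

\subsection{Setwise Uniform CD (SU-CD)}

SU-CD draws $\ell$ uniformly from $\Scal_i$. Its rate \cite[Theorem 1]{costantini2025} serves only as a baseline for comparison.

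\begin{theorem}[\textit{\textbf{Rate of SU-CD}}] \label{thm:SU}
SU-CD has rate $\rho_U=2\sigma_A/(LnN_{\max})$.
\end{theorem}

\begin{proof}
Let $g=\nabla F(\lambda^k)$. By \eqref{eq:descent}, \eqref{eq:twice} and Lemma \ref{lem:constants}(b), the expected decrease of $F$ is at least
\[
    \frac{1}{2Ln}\sum_{i=1}^n\frac1{N_i}\sum_{\ell\in\Scal_i}|g_\ell|^2
    \ge\frac{\norm{g}_2^2}{LnN_{\max}}\ge\rho_U\,\big[F(\lambda^k)-F_{\min}\big]. \qedhere
\]
\end{proof}

\subsection{Setwise Gauss-Southwell CD (SGS-CD)}

SGS-CD selects an edge $\ell\in\Scal_i$ that maximizes $|\nabla_\ell F(\lambda^k)|$, with ties broken arbitrarily. Its progress is measured by the Set-Max norm of \cite{costantini2025},
\[
    \norm{x}_\SM=\Big(\sum_{i=1}^n\max_{\ell\in\Scal_i}|x_\ell|^2\Big)^{1/2}.
\]
This is a norm, because it is the Euclidean length of a vector of $n$ seminorms that vanish together only at $x=0$. We call its constant $\sigma_\SM$. We can now prove the main theorem.

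\begin{theorem}[\textit{\textbf{Rate of SGS-CD}}] \label{thm:SGS}
Under Assumption \ref{ass:f}, the iterates of SGS-CD satisfy
\[
    \Ebb\big[F(\lambda^{k+1})\mid\lambda^k\big]-F_{\min}\le\Big(1-\frac{\sigma_\SM}{Ln}\Big)\big[F(\lambda^k)-F_{\min}\big],
\]
and
\begin{equation} \label{eq:main}
    \frac{2\sigma_A}{N_{\max}}\le\sigma_\SM\le2\sigma_A .
\end{equation}
\end{theorem}

\begin{proof}
Averaging \eqref{eq:descent} over the activated node and applying Lemma \ref{lem:constants}(b), we obtain the rate:
\[
    F(\lambda^k)-\Ebb\big[F(\lambda^{k+1})\mid\lambda^k\big]
    \ge\frac{\norm{\nabla F(\lambda^k)}_\SM^2}{2Ln}
    \ge\frac{\sigma_\SM}{Ln}\big[F(\lambda^k)-F_{\min}\big].
\]
The maximum of $|x_\ell|^2$ over $\ell\in\Scal_i$ is at most the sum of these numbers, and at least their sum divided by $N_{\max}$. Adding over $i$ and using \eqref{eq:twice} gives
\begin{equation} \label{eq:sandwich}
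    \frac{2}{N_{\max}}\norm{x}_2^2\le\norm{x}_\SM^2\le2\norm{x}_2^2 .
\end{equation}
Lemma \ref{lem:constants}(a), applied to each of the two inequalities, turns \eqref{eq:sandwich} into \eqref{eq:main}.
\end{proof}

Dividing the two rates gives the speedup. The lower bound in \eqref{eq:original} would only give $1/2$ on the left.

\begin{corollary} \label{cor:speedup}
The rate $\rho_G=\sigma_\SM/(Ln)$ of SGS-CD satisfies $1\le\rho_G/\rho_U\le N_{\max}$.
\end{corollary}

The next remark checks that Theorem \ref{thm:SGS} contains the statement of \cite{costantini2025}.

\begin{remark} \label{rem:conventions}
(i) The proof in \cite{costantini2025} also restricts the norms to $\Rcal$. Without a restriction of this kind, $\sigma_\SM$ would be zero on every graph with a cycle.

(ii) In \cite{costantini2025}, $\sigma_A$ refers to the seminorm $\norm{z}_A=\norm{Pz}_2$, where $P=\Lambda^+\Lambda$ is the orthogonal projector onto $\Rcal$. Since $D(\lambda,z)=D(\lambda,Pz)$, the best strong convexity constant in this seminorm is our $\sigma_A$.

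(iii) The proof of \eqref{eq:original} in \cite{costantini2025} treats $\sigma_A$ and $\sigma_\SM$ as best constants, as we do, whereas Lemma 2 of that paper gives $\sigma_A$ the explicit value $\sigma_0$. Theorem \ref{thm:SGS} covers that reading too. The number $s=\min\{\sigma_\SM,2\sigma_0\}$ is a valid strong convexity constant along $\Rcal$ in the dual Set-Max norm, SGS-CD has rate $s/(Ln)$, and $2\sigma_0/N_{\max}\le s\le2\sigma_0$ because $\sigma_A\ge\sigma_0$.
\end{remark}

\section{Setwise Lipschitz CD Algorithms} \label{sec:lipschitz}

Suppose that we know constants $L_\ell\in(0,L]$ such that $2D(\lambda,z)\le L_\ell\norm{z}_2^2$ for all $\lambda$ and all $z$ supported on block $\ell$. With stepsize $1/L_\ell$ on edge $\ell$, inequality \eqref{eq:descent} holds with $L_\ell$ in place of $L$.

Two algorithms of \cite{costantini2025} use these stepsizes. SL-CD draws $\ell\in\Scal_i$ with probability $L_\ell/L^{(i)}$, where $L^{(i)}=\sum_{m\in\Scal_i}L_m$. SGSL-CD selects an edge $\ell\in\Scal_i$ that maximizes $|\nabla_\ell F(\lambda^k)|^2/L_\ell$. The corresponding norms are given by
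\[
    \norm{x}_\Lcal^2=\sum_{i=1}^n\sum_{\ell\in\Scal_i}\frac{L_\ell}{L^{(i)}}\cdot\frac{|x_\ell|^2}{L_\ell}
    =\sum_{\ell=1}^E\Lcal_\ell\,|x_\ell|^2,
    \qquad
    \norm{x}_\SML^2=\sum_{i=1}^n\max_{\ell\in\Scal_i}\frac{|x_\ell|^2}{L_\ell},
\]
where $\Lcal_\ell=1/L^{(i)}+1/L^{(j)}$ for the edge $\ell$ joining $i$ and $j$. Let $\sigma_\Lcal$ and $\sigma_\SML$ be their constants.

\begin{theorem}[\textit{\textbf{Rates of SL-CD and SGSL-CD}}] \label{thm:lipschitz}
SL-CD has rate $\sigma_\Lcal/n$ and SGSL-CD has rate $\sigma_\SML/n$. Moreover,
\[
    \sigma_A\min_\ell\Lcal_\ell\le\sigma_\Lcal\le\sigma_A\max_\ell\Lcal_\ell
    \qquad\text{and}\qquad
    \sigma_\SML\ge\max\Big\{\frac{\sigma_\SM}{L},\,\sigma_\Lcal\Big\}.
\]
\end{theorem}

\begin{proof}
The expected decrease of $F$ is at least $\norm{\nabla F(\lambda^k)}_\Lcal^2/(2n)$ for SL-CD and at least $\norm{\nabla F(\lambda^k)}_\SML^2/(2n)$ for SGSL-CD. Lemma \ref{lem:constants}(b) then gives both rates. The bounds on the constants follow from Lemma \ref{lem:constants}(a) and
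\[
    \big(\min_\ell\Lcal_\ell\big)\norm{x}_2^2\le\norm{x}_\Lcal^2\le\big(\max_\ell\Lcal_\ell\big)\norm{x}_2^2,
    \qquad
    \norm{x}_\SM^2\le L\norm{x}_\SML^2,
    \qquad
    \norm{x}_\Lcal^2\le\norm{x}_\SML^2 .
\]
The second relation uses $L_\ell\le L$. The third holds because a weighted average is at most the maximum.
\end{proof}

This contains Theorems 4 and 6 of \cite{costantini2025}. It adds the inequality $\sigma_\SML\ge\sigma_\Lcal$, which the authors report that their auxiliary-norm method does not yield. Its single-machine counterpart is in \cite[Section 6.2]{nutini2015}.

\section{Additional considerations} \label{sec:additional}

\subsection{The parallel distributed setting}

Here $F$ is any $L$-smooth, strongly convex function on $\Rbb^{Ed}$, and worker $i$ may update the blocks in a nonempty set $\Scal_i$. The conclusions of Lemma \ref{lem:dual} then hold with $\Rcal=\Rbb^{Ed}$ and some $\sigma_0>0$, and the proof of Theorem \ref{thm:SGS} uses nothing else about $F$.

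Suppose that every block lies in at least $r_{\min}\ge1$ and at most $r_{\max}$ of the sets. The left side of \eqref{eq:twice} now lies between $r_{\min}\norm{x}_2^2$ and $r_{\max}\norm{x}_2^2$. The same proof therefore gives the rate $\sigma_\SM/(Ln)$, with
\[
    \frac{r_{\min}}{N_{\max}}\,\sigma_A\le\sigma_\SM\le r_{\max}\,\sigma_A .
\]
The case $r_{\min}=r_{\max}=2$ is the parallel setting analyzed in \cite{costantini2025}. The case of a single set, with $d=1$, is the bound of \cite[Section 4]{nutini2015}.

\subsection{Tightness of the bounds}

The comparison \eqref{eq:sandwich} ignores all structure of the graph except its maximum degree. Even so, neither factor in \eqref{eq:main} can be improved for the decentralized problem.

\begin{proposition} \label{prop:tight}
For every integer $N\ge1$, among the instances of \eqref{eq:primal} with $N_{\max}=N$, the ratio $\sigma_\SM/\sigma_A$ has minimum $2/N$ and supremum $2$.
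\end{proposition}

\begin{proof}
By Theorem \ref{thm:SGS}, it suffices to give examples. Take $d=1$ and $f_i(\theta)=M_i\theta^2/2$, so that \eqref{eq:D} becomes $2D(\lambda,z)=\sum_i(Az)_i^2/M_i$.

For the minimum, take the hypercube with node set $\{-1,1\}^N$ and all $M_i=1$. The functions $u\mapsto\prod_{j\in J}u_j$, for $J\subseteq\{1,\ldots,N\}$, form an eigenbasis of the Laplacian $AA^T$, with eigenvalues $2|J|$. Hence $\sigma_A\ge\sigma_0=2$. Let $v(u)=\frac12\sum_ju_j$ and $z=A^Tv\in\Rcal$. Every entry of $z$ is $\pm1$, so $\norm{z}_2^2=E=nN/2$ and $\norm{z}_\SM^2=n$. Also $Az=2v$, so $2D(\lambda,z)=\ip{2v}{Az}=2E$. Now \eqref{eq:sigma} with $x=z$ reads $\sigma_\SM E^2\le2En$, and thus $\sigma_\SM\le4/N\le2\sigma_A/N$.

For the supremum, take the star in which edge $\ell$ joins the center $0$ to the leaf $\ell$, for $\ell=1,\ldots,N$. It is a tree, so $\Rcal=\Rbb^N$. For $\varepsilon>0$, set $M_0=1/\varepsilon$, $M_1=1$ and $M_\ell=\varepsilon$ for $\ell\ge2$. The choice $x=z=(1,0,\ldots,0)$ in \eqref{eq:sigma} gives $\sigma_A\le1+\varepsilon$. For any $x$, an entry of largest magnitude attains the maximum at both endpoints of its edge, so $\max_\ell x_\ell^2\le\frac12\norm{x}_\SM^2$. By the Cauchy-Schwarz inequality, for all $x$ and $z$,
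\[
    \ip{x}{z}^2\le\Big(\sum_{\ell=1}^N\frac{z_\ell^2}{M_\ell}\Big)\Big(\sum_{\ell=1}^NM_\ell x_\ell^2\Big)
    \le2D(\lambda,z)\cdot\frac{1+(N-1)\varepsilon}{2}\,\norm{x}_\SM^2 .
\]
Hence $\sigma_\SM\ge2/(1+(N-1)\varepsilon)$, and $\sigma_\SM/\sigma_A\to2$ as $\varepsilon\to0$.
\end{proof}

The hypercube realizes the situation noted in \cite[Remark 2]{ustebay2010}, where all neighbors differ by the same amount and greedy choice gains nothing. The star adapts the separable quadratic of \cite[Section 4.1]{nutini2015} to a network.

\section{Discussion and Conclusion} \label{sec:conclusion}

The overlap between coordinate sets makes the dual Set-Max norm hard to evaluate, but the rate of SGS-CD does not require its value. Once strong convexity is written as \eqref{eq:sigma}, the single comparison \eqref{eq:sandwich} replaces the edge assignments, the auxiliary norm and the intermediate constant of the original proof (Definitions 2 and 3, Lemmas 5 and 6, and most of the proof of Theorem 2 in \cite{costantini2025}). It also yields the optimal range for $\sigma_\SM/\sigma_A$.

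Corollary \ref{cor:speedup} and Proposition \ref{prop:tight} concern guaranteed rates per iteration. They do not order the actual trajectories of the two algorithms, and they do not account for the extra messages that a node needs in order to apply the GS rule.

\end{document}
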